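# Distributed Automata and the Order of Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman and Shenker stated that responsive learning automata, playing a game asynchronously, converge to the serially set-undominated set. We show that this statement needs an additional hypothesis: the probability floor must be large enough relative to the step size. Otherwise set-dominated strategies can be played a fixed fraction of the time.

The hypothesis can always be met by rescaling the payoffs. Under it we prove convergence to a smaller set, which is determined by the timing of the automata. The proof needs no relation between the step sizes of different players, and the convergence time has optimal order. In particular, strictly dominant strategies are learned under every timing. When time scales separate, the automata act as if they moved according to an interval order, and in some games each interval order gives a different outcome.

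## 1 Introduction

This paper asks what a group of learning automata will eventually play when each runs on its own clock. Our starting point is the main theorem of Friedman and Shenker [5, Theorem 6]. It says that asynchronous responsive automata converge to the set $SU^\infty$ left by iterated deletion of set-dominated strategies, provided their step sizes are polynomially related. This set is often large. In the Prisoner's Dilemma it contains every profile.

Our main result is Theorem 4. It (1) replaces $SU^\infty$ by a subset that takes account of which players can react to which, (2) removes the restriction on step sizes, as conjectured in [5, footnote 4], and (3) reduces the convergence time, for a common step size $\alpha$, from order $\alpha^{-3}$ or more to the optimal order $\alpha^{-1}\log(1/\alpha)$.

Theorem 4 assumes that the ratio of floor to step size exceeds a constant depending on the game. For the automata of [5] this only means normalizing the payoffs into a short enough interval. Theorem 2 shows that the assumption cannot be dropped, so the convergence theorems of [5] are false as stated.

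The closest later work is [6]. There Friedman and Shenker obtain $SU^\infty$, renamed the serially unoverwhelmed set, for an axiomatic class of learners. They also propose Stackelberg solution concepts, in which the players move in successive stages. Asynchronous play was studied by simulation in [7], but we know of no general proof of convergence to a set smaller than $SU^\infty$ in this model. We obtain one, and we find that orders of play more general than stages are needed.

Much more is known about synchronous play. Milgrom and Roberts [8] showed that adaptive learners eliminate serially dominated strategies, and Nisan and Zerah [9] prove this for a broad class of algorithms. Wu, Xu and Yao [13] and Wang, Kong, Bai and Jin [12] give polynomial rates with payoff feedback alone. In those models nobody can react to a strategy while it is being evaluated, which is the main difficulty here.

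## 2 Order Limited Learning

There are $n$ players. Player $a$ has a set $\Sigma_a$ of at most $m$ strategies and a payoff $\Gamma_a:\Sigma\to[0,1]$, where $\Sigma=\prod_a\Sigma_a$. For a set $F$ of players, $s_F\in\Sigma_F$ denotes the restriction of the profile $s$ to $F$.

Strategy $i$ *set-dominates* $j$ if the lowest payoff of $i$ exceeds the highest payoff of $j$. Iterated deletion of set-dominated strategies leaves $SU^\infty$. Iterated deletion of strategies strictly dominated by pure strategies leaves $U^\infty$, and allowing mixed dominating strategies leaves $MU^\infty$. Thus $MU^\infty\subseteq U^\infty\subseteq SU^\infty$.

Set-domination lets every opponent react to a player's choice in any way. Timing limits this in two respects. Some opponents learn too slowly to react at all. Others learn so quickly that their reaction must itself be undominated.

**Definition 1** *A pattern assigns to each player $a$ two sets of other players: her leaders $L_a$, and the players $B_a$ who are blind to her. We require $L_b\subseteq L_a$ whenever $b\in L_a$.*

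A *plan* $S$ specifies a nonempty set $S_a(x)\subseteq\Sigma_a$ for every player $a$ and every $x\in\Sigma_{L_a}$. Its set of outcomes is
$$X(S)=\{s\in\Sigma:\ s_a\in S_a(s_{L_a})\text{ for all }a\}.$$
The *full plan* has $S_a(x)=\Sigma_a$ everywhere.

A *scenario* for $(a,x)$ is a family $(s^i)_{i\in S_a(x)}$ of profiles in $X(S)$ such that $s^i_a=i$, $s^i_{L_a}=x$, and $s^i_{B_a}$ does not depend on $i$. It lists what might follow each choice available to $a$.

**Definition 2** *Strategy $j\in S_a(x)$ is dominated at $x$ if there is a probability distribution $\mu$ on $S_a(x)$ such that, in every scenario for $(a,x)$,*
$$\sum_i\mu_i\Gamma_a(s^i)>\Gamma_a(s^j).\tag{1}$$
*A reduction of $S$ is a plan obtained by removing from each $S_a(x)$ some strategies dominated at $x$. The pattern-undominated set $D$ is the intersection of $X(S)$ over all plans $S$ reachable from the full plan by reductions.*

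Deleting strategies separately after each history is the idea of conditional dominance [11]. Using an order of play to model asynchrony comes from [5, 6].

A set-dominated strategy is dominated at every $x$. Hence $D\subseteq SU^\infty$ for every pattern. If there are no leaders and all players are blind to one another, then (1) is domination by a mixed strategy, and $D=MU^\infty$.

## 3 Responsive Learning Automata

An automaton with *step size* $\alpha\le1/2$ and *floor* $\epsilon$ holds a probability vector $p$ whose entries are all at least $\epsilon$. It draws a strategy $i$ from $p$, receives a reward $r\in[0,1]$, and replaces $p$ by
$$p_j'=\max\{\epsilon,(1-\alpha r)p_j\}\quad(j\ne i),\qquad p_i'=1-\sum_{j\ne i}p_j'.$$
We call $K=\epsilon/\alpha$ its *ratio*. The automaton $RLA_\alpha$ of [5] is the case $K=1/2$. An automaton with ratio $K\geq 1/2$ is exactly $RLA_{2\epsilon}$ with all payoffs divided by $2K$.

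Consider one automaton in an arbitrary environment, described by a filtration $(\mathcal F_t)$. The vector $p^t$ is $\mathcal F_t$-measurable, the strategy $I^t$ has conditional law $p^t$, and $I^t$ and the reward $r^t$ are $\mathcal F_{t+1}$-measurable. Write
$$R_i^t=E[r^t\mid\mathcal F_t,\ I^t=i].$$

**Theorem 1** *Let $0<\gamma\le1$, $K\ge16/\gamma$ and $m\epsilon\le\gamma/8$. Fix a strategy $j$ and a mixed strategy $\mu$, and put*
$$d^t=\Big(\gamma+R^t_j-\sum_i\mu_iR^t_i\Big)^+,\qquad N=\Big\lceil\frac{4\log(1/\epsilon)}{\gamma\alpha}\Big\rceil.$$
*Then, for every initial vector and with $c_0=10^{-6}$,*
$$P\big[p_j^N>3\epsilon^{\gamma/16}\big]\le2\epsilon^{c_0\gamma^3K}+\frac{80}{\gamma^2N}\sum_{t=0}^{N-1}E[d^t].$$

The quantity $d^t\in[0,2]$ measures the failure of $\mu$ to beat $j$ by $\gamma$. Only its average enters the bound, so failures may come in long correlated bursts. This is why the players' step sizes need not be related.

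## 4 Multiple Learning Automata

Player $a$ now has step size $\alpha_a$, floor $\epsilon_a$, ratio $K_a$ and period $T_a$. She holds one strategy throughout each interval $[kT_a,(k+1)T_a)$, $k\ge0$. At its end she updates with the reward $\int\Gamma_a(s^u)\,dG_{a,k}(u)$. Here $s^u$ is the profile at time $u$, and $G_{a,k}$ is a nonrandom probability measure on that interval. Initial vectors are arbitrary unless specified. Put
$$\tau_a=\frac{T_a\log(1/\epsilon_a)}{\alpha_a},\qquad\tau=\max_a\tau_a,\qquad\bar\epsilon=\max_a\epsilon_a.$$

### 4.1 Synchronous Automata

Here all $T_a=1$. We first show that no fixed ratio works for all games.

**Theorem 2** *For every $K\ge1/2$ there are an eight player game, a constant $\gamma>0$, and a family of synchronous groups of automata with the following properties. All ratios equal $K$, $\alpha_{\max}\to0$, and $\alpha_{\max}^{26}<\alpha_{\min}$. For suitable initial vectors, the total probability $y^t$ of the first player's set-dominated strategies satisfies*
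$$\liminf_{H\to\infty}\frac1H\sum_{t<H}E[y^t]\ge\gamma.$$

The $\alpha$-convergence of [5] would force this average to zero. So the case $K=1/2$ contradicts Theorem 5 of [5]. Adding a player who has a different period and affects nobody contradicts its Theorem 6.

In the example, the opponents briefly make a third strategy attractive each time the dominating strategy is tried. This keeps the dominating strategy rare. The comparison in Lemma 2 of [5] misses the effect because it follows only the total probability of a set of strategies, and not the division of the remainder.

In the remaining theorems $K_0,\rho,c,C$ are positive constants that depend only on the game, unless stated otherwise. A group is *admissible* if $K_a\ge K_0$ and $\epsilon_a\le\rho$ for all $a$. Thus the original automata, with small parameters, are admissible once the payoffs are divided by $2K_0$.

**Theorem 3** *For an admissible synchronous group and every $t\ge C\tau$,*
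$$P\big[p^t_{a,j}>3\epsilon_a^{c}\text{ for some }a\text{ and }j\notin MU_a^\infty\big]\le C\max_a\epsilon_a^{cK_a}.$$

If $\epsilon_a=\sqrt{\alpha_a}$, the right side is at most $Ce^{-c/\sqrt{\alpha_{\max}}}$. A union bound then keeps the deleted strategies rare for an exponentially long time, as sought in [5].

### 4.2 Asynchronous Automata

During one period of $a$, the vector of player $b$ can move by about $\alpha_bT_a/T_b$. If this is small, $b$ is effectively blind to $a$. If instead $\tau_b$ is much shorter than $T_a$, then $b$ has time to adapt to each choice of $a$.

**Definition 3** *A group fits a pattern if $\alpha_bT_a/T_b\le\rho$ whenever $b\in B_a$. Its lag is $\kappa=\max\{\tau_a/T_b:\ b\in L_a\}$, with $\kappa=0$ if there are no leaders.*

**Theorem 4** *Let an admissible group fit a pattern, and let $D$ be the pattern-undominated set.*

*(i) If the pattern has no leaders, then for arbitrary weights $G_{a,k}$,*
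$$P[s^t\notin D]\le C\bar\epsilon^{\,c}\qquad\text{for every }t\ge C\tau.$$

*(ii) For any pattern, if each $G_{a,k}$ has density at most $\Lambda/T_a$, then for every $H>0$,*
$$\frac1H\int_0^HP[s^t\notin D]\,dt\le C\Big(\bar\epsilon^{\,c}+\kappa+\frac{\tau}{H}\Big),$$
*where $C$ may also depend on $\Lambda$.*

The pattern with all $L_a$ and $B_a$ empty already gives convergence to $SU^\infty$, uniformly over periods and step sizes.

The order of the time bound cannot be improved. Every update satisfies $E[p_i']\le(1+\alpha)p_i$. A strategy that starts at the floor therefore needs at least $\alpha^{-1}\log(1/2\epsilon)$ updates before it is played with probability $1/2$.

Every admissible group fits the leaderless pattern $B_a=\{b\ne a:T_b\ge T_a\}$. So Theorem 4 improves on $SU^\infty$ even when nothing is assumed about the timing.

**Theorem 5** *Consider an admissible group with arbitrary weights, and a time $t\ge C\tau$.*

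*(i) If every player has a strictly dominant strategy, then, whatever the periods, all play it at time $t$ with probability at least $1-C\bar\epsilon^{\,c}$.*

*(ii) If $\alpha_bT_a/T_b\le\rho$ for all $a\ne b$, then $P[s^t\notin MU^\infty]\le C\bar\epsilon^{\,c}$.*

By (i), no timing sustains cooperation in the Prisoner's Dilemma. By (ii), a group with fixed periods and small step sizes obeys the same bound as a synchronous one. Play can persist outside $MU^\infty$ only if some $T_a/T_b$ is at least of order $1/\alpha_b$.

To describe that regime, let every player average uniformly over her period, and for small $\beta>0$ put
$$T_a=\beta^{-u_a},\qquad\alpha_a=\beta^{v_a-u_a},\qquad\epsilon_a=K_0\alpha_a.\tag{2}$$
Here $u_a<v_a$, and we make the generic assumption that no $u_a$ equals any $v_b$. Write $a\succ b$ if $u_a>v_b$. The partial orders obtained in this way are the *interval orders* [3]. Let $D_\succ$ be the set $D$ for the pattern
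$$L_a=\{b:b\succ a\},\qquad B_a=\{b\ne a:a\not\succ b\}.$$

**Theorem 6** *(i) In every game, under the timing (2),*
$$\lim_{\beta\to0}\ \limsup_{H\to\infty}\frac1H\int_0^HP[s^t\notin D_\succ]\,dt=0.$$

*(ii) If $\succ$ is a total order and each $\Gamma_a$ is injective, then $D_\succ$ consists of the backward induction outcome.*

*(iii) For every $n$ there is an $n$ player game in which $D_\succ$ is a single profile for each interval order, and different orders give different profiles.*

Part (ii) is the multi-player Stackelberg outcome anticipated in [5]. Part (iii) shows that the dependence on $\succ$ cannot be coarsened.

For example, give three players the intervals $[u_a,v_a]=[2,3],[0,1],[0,3]$. The only relation is $1\succ2$. No division into stages has this form, since player 3 would have to come after player 1 or before player 2. In the game of part (iii), these automata converge from every initial condition to a profile that lies outside the set $D$ of every staged order.

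## 5 Conclusions

Responsive automata need a floor that is large relative to their step size. Given such a floor, their long-run play is confined by a solution concept that is finer than set-domination and can be read off from their periods and step sizes. For decentralized control, this means that strictly dominant strategies are enough to guarantee convergence under any choice of periods.

Some questions remain. Between blindness and full adaptation we allow arbitrary reactions, and when $D$ has several points we do not claim that all of them occur. Our error exponent $c$ depends on the game, whereas [5] used the threshold $\sqrt\alpha$. We have proved an exponential holding time only for synchronous groups.

## A Appendix

We begin with a one-step estimate that is used for both the positive and the negative results.

### A.1 Lemma 1

For a nonempty set $A$ of strategies write $p_A=\sum_{i\in A}p_i$. In this subsection expectations are conditional on the past. Put $R_A=E[r\mid I\in A]$ and $\bar R=E[r]$.

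**Lemma 1** $E[\log(p_A'/p_A)]\ge\alpha\,(R_A-\bar R-m\epsilon-2\alpha/p_A)$.

Proof: An unplayed strategy $j$ loses $\min\{\alpha rp_j,\,p_j-\epsilon\}$, which lies between $\alpha r(p_j-\epsilon)$ and $\alpha rp_j$. Hence
$$\begin{aligned}\big(\alpha r(1-p_A)-m\alpha\epsilon\big)^+&\le p_A'-p_A\le\alpha r(1-p_A)&&\text{if }I\in A,\\-\alpha rp_A&\le p_A'-p_A\le0&&\text{if }I\notin A.\end{aligned}\tag{3}$$
So $w=p_A'/p_A-1$ satisfies $w\ge-1/2$,
$$E[w]\ge\alpha(R_A-\bar R-m\epsilon),\qquad E[w^2]\le\alpha^2/p_A+\alpha^2\le2\alpha^2/p_A.$$
Now use $\log(1+w)\ge w-w^2$. $\square$

### A.2 Proof of Theorem 1

Put $\ell=\log(1/\epsilon)>1$ and $\eta=\gamma/4$. Note that $\alpha N\le5\ell/\gamma$. We use the potential
$$V^t=(1+\eta)\log p_j^t-\sum_i\mu_i\log p_i^t.$$
With $\eta=0$ this is the classical function for the replicator dynamics [1, 10]. The extra weight makes $V$ very negative whenever $p_j$ is near the floor. Define
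$$u^t=\alpha r^t\Big(\frac{1\{I^t=j\}}{p_j^t}-1\Big),\qquad Y^t=(1+\eta)u^t-\sum_i\mu_i\log\frac{p_i^{t+1}}{p_i^t}.$$
If $p_j^t\ge2\epsilon$, the floor does not bind for $j$. Then $p_j^{t+1}/p_j^t\le1+u^t$, and so $V^{t+1}-V^t\le Y^t$. At every step, Lemma 1 gives
$$E[Y^t\mid\mathcal F_t]\le\alpha\Big(R_j^t-\sum_i\mu_iR_i^t+\eta+m\epsilon+\frac2K\Big)\le\alpha\Big(d^t-\frac\gamma2\Big).\tag{4}$$

**Claim 1** *Let $Z^k=\sum_{t<k}(Y^t-E[Y^t\mid\mathcal F_t])$. Then $P[\max_{k\le N}|Z^k|\ge\gamma\ell/32]\le2\epsilon^{c_0\gamma^3K}$.*

Proof: The quantity $|\log(p_i^{t+1}/p_i^t)|$ is at most $\alpha/p_i^t$ if $i$ is played, and at most $2\alpha$ otherwise. So it is at most $1/K$, and its conditional second moment is at most $2\alpha/K$. The same bounds hold for $|u^t|$. Therefore $|Y^t|\le3/K$ and $E[(Y^t)^2\mid\mathcal F_t]\le18\alpha/K$.

Freedman's inequality [4] states that a martingale started at $0$, with increments bounded by $b$ and total conditional variance at most $v$, reaches absolute value $h$ with probability at most $2\exp(-h^2/(2v+2bh))$. Take $b=6/K$, $v=90\ell/(\gamma K)$ and $h=\gamma\ell/32$. $\diamond$

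By Markov's inequality, the event $\alpha\sum_{t<N}d^t>\gamma\ell/16$ has probability at most $\frac{80}{\gamma^2N}\sum_{t<N}E[d^t]$. Suppose that neither this event nor the event in Claim 1 occurs. By (4), for every $k\le N$,
$$\sum_{t=k}^{N-1}Y^t\le\frac{\gamma\ell}8-\frac{(N-k)\alpha\gamma}2.$$

If $p_j^t\ge2\epsilon$ for all $t<N$, then $V^0\le\ell$ gives $V^N\le\ell+\gamma\ell/8-2\ell\le-\gamma\ell/8$.

Otherwise let $k-1$ be the last $t<N$ with $p_j^t<2\epsilon$. Then $p_j^k\le3\epsilon$, so $V^k\le2\log3-\gamma\ell/4$. Hence $V^N\le2\log3-\gamma\ell/8$.

Since $2\log p_j^N\le V^N$, both cases give $p_j^N\le3\epsilon^{\gamma/16}$. $\square$

### A.3 Proof of Theorem 2

Constants $\lambda\ge1$, $\gamma$ and $M$, depending only on $K$, are chosen at the end. The game depends only on $\gamma$ and $M$. The automata are indexed by $\beta\to0$, and all $O(\cdot)$ and $o(1)$ terms are uniform in time.

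The first player, the *learner*, has step size $\alpha=\beta^{25}$ and floor $\epsilon=K\alpha$. She has one strategy $g$ paying $1/2$, $M$ *bad* strategies paying $1/2-\gamma$, and $M$ *variable* strategies paying a bit $z$ defined below. The bad strategies are set-dominated by $g$. The other seven players have strategies $0$ and $1$.

- Three *clocks* are paid $1$ for playing $0$, and $0$ for playing $1$, which we call a tick. They start with the tick probability at the floor, where it stays. The floors are $4\beta$ for the *offset* clock, $\beta^{21}$ for the *quick* clock, and $\lambda\alpha$ for the *slow* clock.

- Three *comparators* $C_h$, $h\in\{-4,0,4\}$, have step size $\beta^7$. Let $f$ be the strategy of the register and $o$ that of the offset clock. Strategy $1$ pays $(f+o\,1\{h=-4\})/2$, and strategy $0$ pays $(1-f+o\,1\{h=4\})/2$. The bit $z$ is the strategy of $C_0$.

- The *register* has step size $\beta$. Strategy $1$ pays $1$ if the learner plays $g$, or if the quick clock ticks and $C_{-4}$ plays $0$. Strategy $0$ pays $1$ if the slow clock ticks, or if the quick clock ticks and $C_4$ plays $1$. All its other payoffs are $0$.

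For small $\beta$ we have $\alpha_{\max}^{26}<\alpha_{\min}$.

Let $q$ be the register's probability of playing $1$, and let $w=(2q-1)/\beta$. A rewarded play of $1$ sends $w$ to $(1-\beta)w+1$, and a rewarded play of $0$ sends it to $(1-\beta)w-1$, apart from truncation at the floors. For $C_h$, the expected payoff of $1$ minus that of $0$ is $\beta(w-h)/2$.

Let $N=\lceil\beta^{-16}\rceil$. Say that $C_h$ *errs* at step $t$ if it plays $0$ although $w\ge h+1$ at each of the preceding $N$ steps, or plays $1$ although $w\le h-1$ at each of them.

**Claim 2** *For $t\ge N$, the probability that $C_h$ errs at step $t$ is $O(\beta^5)$.*

Proof: By symmetry we treat the first kind of error. Let $v$ be the probability of playing $0$, and let $\theta=\beta^{-6}/4$. If $w\ge h+1$ and $v\ge2K\beta^7$, then conditionally on the past,
$$E[\Delta v]\le-\tfrac12\beta^8v(1-v),\qquad E[(\Delta v)^2]\le\beta^{14}v(1-v).$$
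We have $|\theta\Delta v|\le1$ and $v(1-v)\ge\beta^7/4$. Using $e^u\le1+u+u^2$ for $|u|\le1$,
$$E[e^{\theta\Delta v}]\le1-\beta^2v(1-v)/16\le1-\beta^9/64.$$
If $v<2K\beta^7$, the next value of $e^{\theta v}$ is at most $2$.

Count steps from $t-N$. Let $A_k$ be the event that $w\ge h+1$ at steps $0,\dots,k-1$, and let $\Phi_k=E[e^{\theta v^k}1_{A_k}]$. Then $\Phi_{k+1}\le(1-\beta^9/64)\Phi_k+2$ and $\Phi_0\le e^\theta$. Thus $\Phi_N=O(\beta^{-9})$. The probability of error is
$$E[v^N1_{A_N}]\le\beta^5+e^{-\theta\beta^5}\Phi_N=O(\beta^5).\qquad\diamond$$

The next claim says that plays of $g$ set $z$ to $1$, and slow ticks reset it to $0$. For a constant $\delta>0$ let $W=\lceil\delta/\alpha\rceil$, and call the $3W$ steps before $t$ the *window*. Put $\phi(\nu)=P[\mathrm{Bin}(\nu,1/3)<7]$, which decays exponentially in $\nu$.

**Claim 3** *For fixed $\delta$ and $\nu$, and $t\ge3W$, each of these events has probability at most $\phi(\nu)+o(1)$:*

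*(a) the window has no slow tick, its middle third has at least $\nu$ plays of $g$, and $z^t=0$;*

*(b) the window has no play of $g$, its middle third has at least $\nu$ slow ticks, and $z^t=1$.*

Proof: We prove (a). Part (b) follows by exchanging $0$ with $1$, $C_4$ with $C_{-4}$, and plays of $g$ with slow ticks. First discard the following events.

1. Two quick ticks in the window lie within $N$ steps of each other. This has probability $O(WN\beta^{42})=O(\beta)$.

2. A comparator errs at step $t$, or at a quick tick after the first $N$ steps of the window. A tick is independent of the past and of the other current draws. By Claim 2 this has probability $O(W\beta^{26})=O(\beta)$.

3. In the first third, after its first $N$ steps, there are fewer than $1/\beta$ steps at which the quick clock ticks and the register plays $1$. The number of such steps dominates $\mathrm{Bin}(W-N,\beta^{22}/2)$, whose mean has order $\beta^{-3}$. So this has probability $o(1)$.

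4. The middle third has at least $\nu$ steps at which $g$ is played and $q\ge1/3$, but the register plays $1$ at fewer than seven of the first $\nu$. The two players draw independently given the past, so this has probability at most $\phi(\nu)$.

Suppose that none of these occurs and that the first two conditions of (a) hold. Then $w$ can decrease only at quick ticks. After the first $N$ steps of the window, $w$ is therefore nondecreasing over the $N$ steps leading up to each quick tick. At such a tick, $C_4$ plays $0$ if $w\le3$, and $C_{-4}$ plays $0$ if $w\le-5$.

So after the first $N$ steps, $w$ never decreases from a value at most $3$. A decrease from above $3$ ends above $1$. Hence each of the conditions $w>-5$ and $w\ge1$ persists once it holds.

While $w\le-5$, each step counted in item 3 raises $w$ by at least $1$. Since $w\ge-1/\beta$ always, we have $w>-5$, and so $q\ge1/3$, throughout the middle third. While $w<1$, each step at which $g$ is played and the register plays $1$ raises $w$ by at least $1-\beta$. Seven such steps occur. Thus $w\ge1$ throughout the last third, and $z^t=1$. $\diamond$

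Let $x$ be the learner's probability of $g$, $y$ that of her bad strategies, and $r$ her reward. Choose horizons $H\to\infty$ along which the lower limit in the theorem is attained and the finitely many averages below converge. Write $\langle\psi\rangle=\lim H^{-1}\sum_{t<H}E[\psi^t]$. Let $Q$ be the event $x<\epsilon/(1-\alpha)$.

**Claim 4** *There are an absolute constant $A_0\ge1$ and an exponentially decaying function $\pi(\lambda)$, depending only on $K$, such that*
$$\langle z1_Q\rangle\le\pi(\lambda)+o(1),\qquad\langle1\{x<A_0\lambda\alpha\}\rangle\ge0.95-\langle z\rangle-o(1).$$

Proof: First take $\delta=1/(20K)$. By (3), just after a play of $g$ we have $x\ge\epsilon+\alpha/4$. Each later step multiplies $x$ by at least $1-\alpha$. Since $(1+\frac1{4K})e^{-3\delta}>1$, for small $\beta$ the event $Q$ at step $t$ implies that $g$ was not played in the window. By the Chernoff bound, the middle third has at least $\lambda\delta/2$ slow ticks except with probability $e^{-\lambda\delta/8}$. Claim 3(b) gives the first inequality, with $\pi(\lambda)=e^{-\lambda\delta/8}+\phi(\lceil\lambda\delta/2\rceil)$.

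Next take $\delta=1/(100\lambda)$, and fix $\nu$ with $\phi(\nu)\le0.01$. The window contains a slow tick with probability at most $0.03+o(1)$. If $x^{t-3W}\ge A_0\lambda\alpha$, then $x\ge A_0\lambda\alpha/2$ throughout the window. The number of plays of $g$ in the middle third then dominates a binomial variable with mean at least $A_0/200$. For a large absolute $A_0$, it is at least $\nu$ with probability at least $0.99$. By Claim 3(a),
$$P[z^t=0]\le P[x^{t-3W}<A_0\lambda\alpha]+0.05+o(1).$$
Averaging over $t$ gives the second inequality. $\diamond$

**Claim 5** *Let $J=\alpha(1-x)^2/(16x)$. Then*
$$\max\{\tfrac12-\gamma,\langle z\rangle\}-\frac2{MK}-o(1)\ \le\ \langle r\rangle\ \le\ \tfrac12-\langle J\rangle+\langle z1_Q\rangle+\langle y\rangle.$$

Proof: For fixed $\beta$ the logarithms of all probabilities are bounded, so their increments average to zero. The lower bound follows by applying Lemma 1 to the bad strategies and to the variable strategies. Each of these sets has probability at least $MK\alpha$.

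For the upper bound consider $\log x$. If $g$ is played, it rises by at most $\log(1+u)\le u-u^2/4$, where $u=\alpha(1-x)/(2x)\le1$. If $g$ is not played, it changes by at most $-\alpha r+\alpha r1_Q$, and in that case $r1_Q\le z1_Q+1\{\text{a bad strategy is played}\}$. Conditionally on the past we obtain
$$E[\Delta\log x]\le\alpha\big(\tfrac12-E[r]-J+E[z1_Q]+y\big).$$
Averaging gives the upper bound. $\diamond$

Now put $\gamma=1/(400A_0\lambda)$, with $\lambda$ so large that $\pi(\lambda)\le\gamma$. Take an integer $M\ge2/(K\gamma)$. Suppose that $\langle y\rangle\le\gamma$. Claims 4 and 5 give
$$\max\{\tfrac12-\gamma,\langle z\rangle\}+\langle J\rangle\le\tfrac12+3\gamma+o(1).$$
In particular $\langle J\rangle\le4\gamma+o(1)$, and $\langle z\rangle\le0.51$ for small $\beta$. By Claim 4, the event $x<A_0\lambda\alpha$ then has frequency at least $0.4$. On this event $J\ge25\gamma-o(1)$. So $\langle J\rangle\ge10\gamma-o(1)$, which is a contradiction for small $\beta$. $\square$

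### A.4 Proof of Theorem 3

We first fix constants for the rest of the paper. There are finitely many patterns, plans, and dominated strategies. Choose a $\mu$ for each domination, and choose $0<\gamma\le1/2$ so that every instance of (1) holds with margin at least $2\gamma$. Put $K_0=16/\gamma$, and take $\rho$ so small that
$$8nm\rho\le\gamma,\qquad3nm\rho^{\gamma/16}\le\gamma/2.$$
Theorem 1 then applies to every member of an admissible group. Let $N_a$ be its value of $N$ for player $a$. Put $W_a=(N_a+1)T_a\le C\tau_a$ and $W=\max_aW_a$.

Use the leaderless pattern in which all players are blind to one another. For a plan $S$, let $b_S(t)$ be the probability that $p^t_{a,j}>3\epsilon_a^{\gamma/16}$ for some $a$ and some $j\notin S_a$. Outside that event, the profile drawn at step $t$ leaves $X(S)$ with conditional probability at most $\gamma/2$. The draws are conditionally independent, so $d^t=0$ there for every strategy dominated in $S$. Thus $E[d^t]\le2b_S(t)$.

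If $S'$ is a reduction of $S$ and $t\ge W$, Theorem 1 gives
$$b_{S'}(t)\le C\max_a\epsilon_a^{cK_a}+C\max_{t-W\le u\le t}b_S(u).$$
For the full plan $b_S=0$. Induction along a chain of reductions ending at $MU^\infty$ completes the proof. $\square$

### A.5 Proof of Theorem 4

It is not enough to know that play usually lies in $X(S)$. A player may have to evaluate a strategy that she almost never uses, and we must control the reactions to it. We therefore prove a stronger statement, in which some current strategies are imposed from outside.

Construct the play from independent uniform variables $\xi_{a,k}$ on $[0,1]$. In period $k$, player $a$ uses the least $i$ with $\xi_{a,k}\le p_{a,1}+\dots+p_{a,i}$. All runs below use the same variables.

An *$(S,t)$-intervention* is a pair $(F,\sigma)$. Here $F$ is a set of players that contains the leaders of its members, and $\sigma\in\Sigma_F$ satisfies $\sigma_b\in S_b(\sigma_{L_b})$ for all $b\in F$. In the corresponding run, each $b\in F$ is forced to play $\sigma_b$ throughout her period containing $t$. Let $e_S(t)$ be the maximum of $P[s^t\notin X(S)]$ over all $(S,t)$-interventions. Since $F$ may be empty, $e_S(t)$ bounds the probability for the actual play.

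Call $t$ *settled* if $t\ge W$ and, for every $a$, no leader of $a$ starts a period in $(t-W_a,t]$. At a settled time, each player's current period began after those of her leaders.

**Claim 6** *Let $S'$ be a reduction of $S$, let $t$ be settled, and put $k_a=\lfloor t/T_a\rfloor$. Then*
$$e_{S'}(t)\le e_S(t)+C\bar\epsilon^{\,c}+C\sum_a\frac1{N_a}\sum_{h=k_a-N_a}^{k_a-1}\int e_S(u)\,dG_{a,h}(u).$$

Proof: Fix an $(S',t)$-intervention $(F,\sigma)$. It is also an $(S,t)$-intervention, so $s^t\notin X(S)$ has probability at most $e_S(t)$. It remains to bound the probability of each $\hat s\in X(S)\setminus X(S')$ with $\hat s_F=\sigma$.

Choose $a$ such that $j=\hat s_a\notin S'_a(x)$, where $x=\hat s_{L_a}$. Then $j$ is dominated at $x$ by some $\mu$. Also $a\notin F$, because $\sigma$ obeys $S'$. The set $F'=F\cup L_a$ contains the leaders of its members and does not contain $a$.

Call the run under $(F',\hat s_{F'})$ the *base run*. On the event that the run under $(F,\sigma)$ has $s^t=\hat s$, the additional forcing changes nothing. The probability of that event is therefore at most the probability that $a$ plays $j$ at time $t$ in the base run. This equals $E[p_{a,j}^{k_a}]$, where the superscript counts her periods.

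We apply Theorem 1 to periods $k_a-N_a,\dots,k_a-1$ of player $a$ in the base run. These periods lie in $(t-W_a,t)$, so her leaders play $x$ throughout them. Let $\mathcal F_h$ be generated by the variables $\xi$ of all periods that start before time $hT_a$.

Fix one of these periods $h$. For $i\in S_a(x)$, let *run $i$* be the base run with $a$ also forced to play $i$ in period $h$. Write $s^{i,u}$ for its profile at a time $u$ in that period. Run $i$ does not use $\xi_{a,h}$, and it coincides with the base run when $a$ draws $i$. Hence
$$R_i^h=\int E[\Gamma_a(s^{i,u})\mid\mathcal F_h]\,dG_{a,h}(u).\tag{5}$$
We show that the profiles $(s^{i,u})_i$ usually form a scenario.

First, let $F_u$ consist of the members of $F'$ whose forced periods have begun by time $u$. These periods contain $u$, since they contain $t>u$. Because $t$ is settled, $F_u$ contains $L_a$ and the leaders of its own members. Assigning $\hat s$ on $F_u$ and $i$ to $a$ is therefore an $(S,u)$-intervention. Its run agrees with run $i$ up to time $u$, so
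$$P[s^{i,u}\notin X(S)]\le e_S(u).\tag{6}$$

Second, let $b\in B_a$. If her strategy at time $u$ is forced, or was drawn before $hT_a$, it is the same in all the runs $i$. Otherwise it is drawn with a variable $\xi$ independent of $\mathcal F_h$. In each run, the vector used for this draw arises from her $\mathcal F_h$-measurable vector at time $hT_a$ by at most $T_a/T_b+1$ updates. By (3), each partial sum has moved by at most $\alpha_b(T_a/T_b+1)\le2\rho$.

The runs can therefore disagree about $b$ only if $\xi$ is within $2\rho$ of one of her partial sums at time $hT_a$. Given $\mathcal F_h$, this has probability at most $4m\rho$. So the profiles $s^{i,u}$ agree on $B_a$ except with conditional probability $4nm\rho\le\gamma/2$.

If these profiles agree on $B_a$ and all lie in $X(S)$, they form a scenario for $(a,x)$. Then $\sum_i\mu_i\Gamma_a(s^{i,u})-\Gamma_a(s^{j,u})\ge2\gamma$. In every case this difference is at least $-1\ge2\gamma-2$. By (5),
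$$\sum_i\mu_iR_i^h-R_j^h\ge\gamma-2\sum_{i\in S_a(x)}\int P[s^{i,u}\notin X(S)\mid\mathcal F_h]\,dG_{a,h}(u).$$
With (6) this gives $E[d^h]\le2m\int e_S\,dG_{a,h}$. Theorem 1 now yields
$$E[p_{a,j}^{k_a}]\le3\epsilon_a^{\gamma/16}+2\epsilon_a^{16c_0\gamma^2}+\frac{160m}{\gamma^2N_a}\sum_h\int e_S\,dG_{a,h}.$$
Summing over $\hat s$ proves the claim. $\diamond$

Fix a chain of reductions $S^0,S^1,\dots$ starting from the full plan. Then $e_{S^0}=0$.

For (i), every $t\ge W$ is settled. Claim 6 and induction give $e_{S^l}(t)\le C_l\bar\epsilon^{\,c}$ for all $t\ge lW$.

For (ii), the unsettled times in $[0,H]$ have measure at most
$$W+\sum_a\sum_{b\in L_a}W_a(H/T_b+1)\le C(\tau+\kappa H).$$
By the density bound, the average for player $a$ in Claim 6 is at most
$$\frac{\Lambda}{N_aT_a}\int_{t-W_a}^te_S(u)\,du.$$
The integral of this over settled $t\le H$ is at most $2\Lambda\int_0^He_S$. Therefore
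$$\int_0^He_{S'}\le C\int_0^He_S+C(\bar\epsilon^{\,c}H+\kappa H+\tau).$$
Induction gives the bound in (ii) for each $X(S^l)$.

Finally, $D$ is the intersection of finitely many sets $X(S)$. Fix one chain for each and add the bounds. $\square$

### A.6 Proof of Theorem 5

For (i), use the leaderless pattern $B_a=\{b\ne a:T_b\ge T_a\}$. The group fits it because $\alpha_b\le\rho$. Treat the players in order of increasing period. When the turn of $a$ comes, every other player is either blind to her or already restricted to a single strategy. So $s^i_{-a}$ is independent of $i$ in every scenario, and a reduction restricts $a$ to her dominant strategy. Now apply Theorem 4(i).

For (ii), apply Theorem 4(i) to the leaderless pattern in which all players are blind to one another. $\square$

### A.7 Proof of Theorem 6

(i) If $b\in B_a$, then $\alpha_bT_a/T_b=\beta^{v_b-u_a}\to0$. If $b\in L_a$, then $\tau_a/T_b=\beta^{u_b-v_a}\log(1/\epsilon_a)\to0$. So for small $\beta$ the group is admissible and fits the pattern, and $\bar\epsilon$ and $\kappa$ tend to zero. Theorem 4(ii) gives the result. In particular $D_\succ$ is nonempty.

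(ii) Treat the players from last to first. Once the followers of $a$ have single-valued plans, each $(a,x)$ has exactly one scenario. All strategies except her best one in that scenario are dominated at $x$. This procedure is backward induction, and it leaves one outcome.

(iii) A strategy of player $a$ consists of two bits for each $b\ne a$: an *offer* $o_{ab}$ to $b$, and an *answer* $y_{ba}$ to the offer of $b$. Up to an affine rescaling into $[0,1]$, her payoff is
$$\sum_{b\ne a}\big(2y_{ab}-o_{ab}+1\{y_{ba}=o_{ba}\}\big).$$

List the players so that each comes after all those she leads. We restrict each $a$ in turn, at every $x$, to the strategies with
$$o_{ab}=1\{a\succ b\}\ \text{ for all }b\ne a,\qquad y_{ba}=o_{ba}\ \text{ for all }b\succ a.$$

To see that this is a reduction, consider a scenario for $a$. If $a\succ b$, then $b$ has already been restricted, so $y_{ab}=o_{ab}$ and $o_{ba}=0$. The term for $b$ is then $o_{ab}+1\{y_{ba}=0\}$. Otherwise $b$ is blind to $a$, so $y_{ab}$ and $o_{ba}$ are constant across the scenario. In either case, correcting a bit that violates the restriction raises the sum by $1$. So every violating strategy is dominated by its corrected version.

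After this pass all offers are fixed, and every term $2y_{ab}-o_{ab}$ is constant within each scenario for $a$. Any remaining strategy with a wrong answer is therefore dominated. One further reduction leaves only the profile
$$o_{ab}=y_{ab}=1\{a\succ b\}\qquad\text{for all }a\ne b.$$
Since $D_\succ$ is nonempty, it consists of this profile, and the profile determines $\succ$. $\square$
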